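# The optimal training rate of deep overparameterized Leaky ReLU networks, at width quartic in the depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case rate at which gradient descent trains a wide Leaky ReLU network on separated data. Consider $n$ samples with separation $\delta$, depth $L$ and Leaky ReLU parameter $\alpha$, and let $\kappa=(1-\alpha)^2/(1+\alpha^2)$. We show that the training error is halved every $O(n\max\{1,\sqrt{\ln n}/(\kappa L\delta)\})$ steps, improving the $O(n^2L^2/(\kappa\delta))$ steps of Guo, Li and Lerman. A lower bound on the actual training error matches this rate throughout our range of learning rates. For fixed $\alpha$ we also reduce the sufficient width from $\tilde O(n^5L^{15}\delta^{-4})$ to $\tilde O(n^4(L^4+\delta^{-4}))$. The same width suffices for stochastic gradient descent.

## 1 INTRODUCTION

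Wide neural networks (NNs) fit their training data under simple gradient methods, although their loss is neither convex nor smooth. Convergence proofs explain why this is possible. To compare two depths or two activation functions, however, one needs the true speed of convergence. This paper finds that speed for deep NNs with a leaky rectified linear unit (Leaky ReLU).

Two lines of work lead to our results. The first proves convergence of the training error. Jacot et al. (2018) described training at infinite width through the neural tangent kernel (NTK). Du et al. (2019) treated smooth activations at a width exponential in the depth $L$. For deep ReLU NNs on $n$ points with separation $\delta$, Allen-Zhu et al. (2019) showed that polynomial width suffices for gradient descent (GD) and stochastic gradient descent (SGD), and Zou and Gu (2019) reduced the polynomial. Guo, Li and Lerman (2024), the work closest to ours, covered every Leaky ReLU parameter $\alpha<1$ at a width of order $n^5L^{15}\delta^{-4}$. Their bound on the rate is best at $\alpha=-1$, and they named the lack of a lower bound as a limitation. Smaller widths are known in other models. Nguyen (2021) also trains the output layer and uses other initializations, and Noy et al. (2021) freeze the activation patterns.

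The second line studies the smallest eigenvalue of the NTK. Karhadkar et al. (2024) bounded it in terms of the separation and the input dimension. For one hidden ReLU layer, a dimension-free bound of order $\delta/\sqrt{\ln n}$ is known; see Becchetti et al. (2026, Remark 4.7) and the work [Son26] credited there. Xiao et al. (2020) and Liu et al. (2025) showed that depth improves the conditioning of the limiting kernel on a fixed dataset. Terjék and González-Sánchez (2025) quantified this effect for Leaky ReLUs, with data-dependent constants, and found it fastest for the absolute value.

These results leave open the joint dependence of the rate on $n$, $\delta$, $L$ and $\alpha$, and the width at which a network attains it. Our contributions are the following.

1. We prove a faster linear rate for GD, over a larger range of learning rates. The guaranteed number of steps decreases with the depth until it is linear in $n$.
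2. We prove a matching lower bound. It shows when the choice of $\alpha$ affects the order of the rate.
3. We reduce the exponent of $L$ in the width from $15$ to $4$, and to $3$ when $\alpha$ is tuned to the depth.
4. We show that SGD converges at the same width. For deep NNs and bounded batch size, it needs only logarithmically many passes over the data.

The setting is fixed in §2 and the theorems are stated in §3. In §4 we derive the GD theorem from two lemmas and explain the new ideas. Limitations are discussed in §5, and the appendix contains all remaining proofs.

## 2 PROBLEM SETUP

We use the model of Guo et al. (2024). The data are $n\ge2$ pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R^d$ with $\|x_i\|=1$ and $\|y_i\|\le1$. Any other constant bound on the labels changes only the constants. The NN has $L\ge1$ hidden layers of width $m\ge3$:
$$h_0=Ax,\qquad h_l=\tilde\sigma_\alpha(W_lh_{l-1})\quad(l\in[L]),\qquad \mathcal N(x;W)=Bh_L .$$
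Here $\alpha<1$ and $\tilde\sigma_\alpha(z)=\max\{z,\alpha z\}/\sqrt{1+\alpha^2}$. The entries of $A$, $W_l^{(0)}$ and $B$ are independent centered Gaussians with variances $1/m$, $2/m$ and $1/d$. Only $W=(W_1,\dots,W_L)$ is trained, with the loss
$$\mathcal L(W)=\tfrac12\sum_{i=1}^n\|\mathcal N(x_i;W)-y_i\|^2 .$$
Derivatives are computed by backpropagation, with $\tilde\sigma_\alpha'(0)=\tilde\sigma_\alpha'(0+)$.

**Assumption 2.1.** For some $\delta\in(0,1]$, we have $\|x_i-x_j\|\ge\delta$ and $\|x_i+x_j\|\ge\delta$ whenever $i\neq j$.

Guo et al. state only the first inequality, but a theorem covering every $\alpha<1$ must exclude antipodal points. For $\alpha=-1$ the NN is even, so it cannot fit different labels at $x$ and $-x$. The padding $x\mapsto(x,1)/\sqrt2$ of Allen-Zhu et al. (2019) turns the first inequality into both, with separation $\delta/\sqrt2$.

We consider two algorithms with learning rate $\eta>0$.

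- **GD:** $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L(W^{(t)})$.
- **SGD:** $W^{(t+1)}=W^{(t)}-\eta\nabla\mathcal L_{I_t}(W^{(t)})$. The batches $I_t$ are independent uniform subsets of $[n]$ of size $b$, and $\mathcal L_I$ is the loss summed over $I$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. The notation $\tilde O$ hides logarithmic factors.

## 3 MAIN RESULTS

The results are expressed through
$$\kappa=\frac{(1-\alpha)^2}{1+\alpha^2}\in(0,2],\qquad \mu=\min\Big\{1,\frac{\kappa L\delta}{\sqrt{\ln n}}\Big\}.$$
The first two theorems share a width condition, in which $C_W$ is a sufficiently large absolute constant:
$$\frac{m}{\ln^{14}m}\ \ge\ C_W\,d\left(\frac{\kappa^3n^4L^2}{\mu^4}+\frac{(1+\kappa L)\,n^2L^3}{\mu^2}\right).\tag{1}$$

**Theorem 3.1.** *In the setting of §2, suppose that (1) holds, and run GD with $\eta\le d/(5nLm)$. With probability at least $1-1/m$,*
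$$\mathcal L(W^{(t)})\le\Big(1-c\,\frac{\eta mL\mu}{d}\Big)^t\mathcal L(W^{(0)})\qquad\text{for all }t\ge0 .$$

**Theorem 3.2.** *In the setting of §2, suppose that (1) holds, and run SGD with $\eta\le d/(5bLm)$. With probability at least $1-2/m$,*
$$\mathcal L(W^{(t)})\le m^2\exp\Big(-c\,\frac{\eta\,b\,mL\mu}{nd}\,t\Big)\mathcal L(W^{(0)})\qquad\text{for all }t\ge0 .$$

The width does not depend on the target error. The table compares these theorems with Theorems 3.1 and 3.2 of Guo et al. (2024). It fixes $\alpha$, uses the largest permitted learning rates, and omits logarithmic factors.

| | Sufficient width | Number of steps |
|---|---|---|
| Guo et al., GD | $dn^5L^{15}\delta^{-4}$ | $n^2L^2\delta^{-1}$ |
| Guo et al., SGD | $dn^8L^{15}b^{-1}\delta^{-5}$ | $n^5L^3b^{-1}\delta^{-2}$ |
| This paper, GD and SGD | $dn^4(L^4+\delta^{-4})$ | $n\,(1+(L\delta)^{-1})$ |

The gain persists at equal learning rates. Guo et al. obtain a relative decrease of order $\kappa\eta\delta m/(nd)$ per GD step. Ours is larger by a factor of order $n\min\{L^2/\sqrt{\ln n},\,L/(\kappa\delta)\}$.

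Next, we show that the rate in Theorem 3.1 cannot be improved. For $s\in[-1,1]$ let
$$\rho(s)=s+\frac\kappa\pi\big(\sqrt{1-s^2}-s\arccos s\big),\qquad\text{so that}\qquad\rho'(s)=1-\frac\kappa\pi\arccos s .$$
Let $\rho_l$ be the $l$-fold iterate of $\rho$, with $\rho_0(s)=s$. The limiting NTK matrix $K\in\mathbb R^{n\times n}$ is given by
$$K_{ij}=L\,\Psi(\langle x_i,x_j\rangle),\qquad \Psi(s)=\frac1L\sum_{l=1}^L\rho_{l-1}(s)\prod_{k=l}^L\rho'(\rho_{k-1}(s)).\tag{2}$$

**Theorem 3.3.** *In the setting of §2, fix the data, $L$, $\alpha$ and $\hat\eta\in(0,1/(10nL)]$, and run GD with $\eta=2d\hat\eta/m$.*

*(a) As $m\to\infty$, both $\liminf_t\mathcal L(W^{(t)})^{1/t}$ and $\limsup_t\mathcal L(W^{(t)})^{1/t}$ converge in probability to $(1-\hat\eta\lambda_{\min}(K))^2$.*

*(b) Let $n\ge C$, $p\ge1+\lceil16\ln n\rceil$ and $\delta\le1/2$. There are inputs satisfying Assumption 2.1 for which this limit is at least $1-C\eta mL\mu/d$, for all labels, all $L$ and all $\alpha<1$.*

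The worst-case rate thus has two regimes. While $\kappa L\delta\le\sqrt{\ln n}$, its order is proportional to $\kappa$, which is largest at $\alpha=-1$. Beyond this threshold its order depends on neither $\alpha$ nor $\delta$. The corollary gives one consequence in each regime.

**Corollary 3.4.** *(a) Fix $L$ and $\alpha\ne-1$. For two inputs at a sufficiently small angle, the limiting convergence in Theorem 3.3 is strictly faster for the absolute value than for the parameter $\alpha$. As the angle tends to $0$, the ratio of the two values of $\lambda_{\min}(K)$ tends to $2/\kappa$.*

*(b) Suppose $L\delta\ge\sqrt{\ln n}$, and choose $\alpha\in[0,1)$ with $\kappa=\sqrt{\ln n}/(L\delta)$. Then $\mu=1$, and a width of $\tilde O\big(dn^4/(L\delta^3)+dn^2L^3/\delta\big)$ suffices in Theorems 3.1 and 3.2.*

## 4 IDEAS OF PROOFS

We reduce the theorems to one lemma on the limiting kernel and one on the finite network. We state them and deduce Theorem 3.1 in §4.1. In §4.2 we separate the new ideas from the borrowed ones.

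### 4.1 Proof Sketch

Put $G_l=\sqrt{m/2}\,W_l$ and $\hat B=\sqrt d\,B$, so that $G^{(0)}$ and $\hat B$ have standard Gaussian entries. Define the residuals $r_i(G)=\sqrt d\,(\mathcal N(x_i;W)-y_i)$. Let $J_i(G)$ be the backpropagation Jacobian of $r_i$. Stack these into $r$ and $J$, and write $J_0=J(G^{(0)})$. Then $\mathcal L=\|r\|^2/(2d)$, and a GD step is
$$G^+=G-\hat\eta\,J(G)^Tr(G),\qquad \hat\eta=\frac{\eta m}{2d}.$$
The parameter space carries the Frobenius norm over all layers, and $\mathcal B(R)$ is the closed ball of radius $R$ around $G^{(0)}$. Other matrix norms are spectral.

**Lemma 4.1 (Kernel bounds).** *(a) Under Assumption 2.1, $\lambda_{\min}(K)\ge\lambda:=c_*L\mu$, where $c_*>0$ is an absolute constant.*

*(b) For $n,p,\delta$ as in Theorem 3.3(b), there are inputs satisfying Assumption 2.1 with $\lambda_{\min}(K)\le CL\mu$ for all $L$ and $\alpha$.*

Set $\Lambda=\ln m$, $\zeta=1/(100\sqrt\Lambda)$ and $R=C_0\sqrt{nd\Lambda/\lambda}$, where $C_0$ is a large absolute constant.

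**Lemma 4.2 (Jacobian bounds).** *Under (1), the following hold with probability at least $1-1/m$.*

*(a) $\|r(G^{(0)})\|\le R\sqrt\lambda/50$.*

*(b) $\|J_0J_0^T-K\otimes I_d\|\le\zeta\lambda$.*

*(c) $\|J_i(G)-J_i(G^{(0)})\|\le\zeta\sqrt{\lambda/n}$ for all $i\in[n]$ and $G\in\mathcal B(R)$.*

We also use the identity
$$r(G')-r(G)=\bar J\,(G'-G),\qquad \bar J=\int_0^1J(G+s(G'-G))\,ds.\tag{3}$$
To verify it, note by induction on the layers that each preactivation is continuous and piecewise polynomial along the segment, with finitely many pieces. Apart from finitely many points, the segment therefore splits into intervals with constant activation pattern. On each interval the derivative of $r$ is $J\,(G'-G)$.

**Proof of Theorem 3.1.** Work on the event of Lemma 4.2. Since $\lambda\le K_{ii}=L$, on $\mathcal B(R)$ we have
$$\|J_i\|\le2\sqrt L,\qquad\|J\|\le2\sqrt{nL},\qquad\|J-J_0\|\le\zeta\sqrt\lambda,\qquad J_0J_0^T\succeq\tfrac\lambda2I.\tag{4}$$
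Consider a step with $G,G^+\in\mathcal B(R)$ and residuals $r,r^+$. By (3), $r^+=r-\hat\eta\bar JJ^Tr$. Let $g=\|J_0^Tr\|\ge\sqrt{\lambda/2}\,\|r\|$. By (4), both $J^Tr$ and $\bar J^Tr$ are within $g/10$ of $J_0^Tr$, so their inner product is at least $3g^2/4$. Since $\hat\eta\le1/(10nL)$,
$$\|r^+\|^2\le\|r\|^2-\tfrac32\hat\eta g^2+4nL\hat\eta^2(1.1g)^2\le\|r\|^2-\hat\eta g^2\le\big(1-\tfrac12\hat\eta\lambda\big)\|r\|^2.\tag{5}$$
It follows that $\|r\|-\|r^+\|\ge\hat\eta g\sqrt{\lambda/8}$, and hence
$$\|G^+-G\|\le1.1\,\hat\eta g\le4\big(\|r\|-\|r^+\|\big)/\sqrt\lambda.\tag{6}$$

Now start GD at any point $G$ with
$$\|G-G^{(0)}\|+5\|r(G)\|/\sqrt\lambda\le R.\tag{7}$$
While the iterates stay in $\mathcal B(R)$, (6) bounds the length of their path by $4\|r(G)\|/\sqrt\lambda$. The next step has length at most $2\hat\eta\sqrt{nL}\,\|r(G)\|\le\|r(G)\|/\sqrt\lambda$, so it also ends in $\mathcal B(R)$. By induction, (5) holds at every step. The point $G^{(0)}$ satisfies (7) by Lemma 4.2(a), which proves the theorem. ∎

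The proof also shows that every $G$ satisfying (7) is within $4\|r(G)\|/\sqrt\lambda$ of a zero of $r$ in $\mathcal B(R)$, namely the limit of GD.

### 4.2 Discussion of Innovation

Earlier perturbation arguments bound the effect of sign changes one layer at a time and then add the bounds. We collect all maps between layers into a single triangular $mL\times mL$ matrix $Q$. A martingale argument bounds every submatrix of $Q$, including those spread over many layers (Lemma A.2). The forward and backward perturbations then satisfy linear equations on the set of neurons that change sign, and these equations are contractions. This is the main source of the improvement in $L$. Splitting vectors into sparse pieces and counting small preactivations are ideas of Allen-Zhu et al. (2019).

For the kernel, we read (2) as a probability generating function, a viewpoint developed by Liang and Tran-Bach (2022). Diagonal dominance of high Hadamard powers is also an established tool (Oymak and Soltanolkotabi, 2020; Panigrahi et al., 2020; Becchetti et al., 2026). We add tail estimates that are uniform in $L$ and $\alpha$, and a dataset that matches them at every depth.

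The path-length bound (6) follows Zou and Gu (2019). The SGD proof tracks the distance to the set of interpolating weights, as in Liu et al. (2023). For ReLU, the expansion behind Corollary 3.4(a) appears in Liu et al. (2025). Tuning the slope to the depth was proposed by Zhang et al. (2022) to control signal propagation.

## 5 DISCUSSION

We identified the worst-case training rate of wide Leaky ReLU NNs and showed that it is attained at a width quartic in the depth. The advantage of the absolute value predicted by Guo et al. (2024) holds for the actual training error on a pair of nearby inputs. Once the depth exceeds $\sqrt{\ln n}/(\kappa\delta)$, its worst-case advantage is at most a constant factor.

Three limitations remain. First, we do not claim that the width (1) is optimal. It has more logarithmic factors than the condition stated by Guo et al. for GD. As $\alpha\to1$ with everything else fixed, it also grows like $\kappa^{-2}$, whereas theirs grows like $\kappa^{-1}$. Second, the lower bound concerns GD at large width, in the stated range of learning rates, and in input dimension at least of order $\ln n$. Third, we address only the training error. Lemma 4.2 may also be useful for generalization bounds.

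# Appendix

## A Proofs

Section A.1 fixes notation. Lemma 4.2 is proved in §A.2 and §A.3, and Lemma 4.1 in §A.4. Theorem 3.2 is proved in §A.5, and Theorem 3.3 and Corollary 3.4 in §A.6.

### A.1 Notation

Let $\phi=\sqrt2\,\tilde\sigma_\alpha$. Then $\phi(z)=\phi'(z)z$, $|\phi'|\le\sqrt2$, and $\phi'$ jumps by $\sqrt{2\kappa}$ at $0$. For standard Gaussians $Z,Z'$ with correlation $s$, the arc-cosine formulas (see Terjék and González-Sánchez, 2025) give
$$\mathbb E\,\phi(Z)\phi(Z')=\rho(s),\qquad\mathbb E\,\phi'(Z)\phi'(Z')=\rho'(s).$$
Note that $\rho(1)=\rho'(1)=1$, $\rho(s)\ge s$ and $|\rho'|\le1$.

We omit the sample index when it is fixed. At initialization, write
$$z_l=G_l^{(0)}h_{l-1},\qquad D_l=\operatorname{diag}\phi'(z_l),\qquad h_l=D_lz_l/\sqrt m,\qquad V_l=G_l^{(0)}/\sqrt m .$$
For a unit vector $a\in\mathbb R^d$, define the backward vectors
$$u_L=\hat B^Ta/\sqrt m,\qquad\beta_l=D_lu_l,\qquad u_{l-1}=V_l^T\beta_l .$$
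The $l$th component of $J_i(G^{(0)})^Ta$ is $\beta_lh_{l-1}^T$.

Stack vectors over $l\in[L]$, and let $D=\operatorname{diag}(D_1,\dots,D_L)$. Let $Q$ have blocks $Q_{l,k}=V_lD_{l-1}V_{l-1}\cdots D_{k+1}V_{k+1}$ for $k<l$, and zero blocks otherwise. Thus $(Qv)_1=0$, $(Q^Tv)_L=0$, and
$$(Qv)_{l+1}=V_{l+1}\big(D_l(Qv)_l+v_l\big),\qquad(Q^Tv)_{l-1}=V_l^T\big(D_l(Q^Tv)_l+v_l\big).\tag{8}$$
In particular, $u_l=Q_{L,l}^TD_Lu_L$ for $l<L$. For sets of neurons $S,T\subset[L]\times[m]$, the submatrix $Q_{S,T}$ has rows $S$ and columns $T$. A subscript $l$ stands for a whole layer, and $\bullet$ for all neurons.

We use the inequalities of Hoeffding, Chernoff and Bernstein, and the following standard facts (see, e.g., Vershynin, 2018).

- **(F1)** A nonnegative 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $|F-(\mathbb EF^2)^{1/2}|\le1+t$ with probability at least $1-2e^{-t^2/2}$.
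- **(F2)** A fixed matrix $M$ of rank at most $k$ satisfies $\|M\hat B^T\|\le\|M\|(\sqrt k+\sqrt d+t)$ with probability at least $1-e^{-t^2/2}$.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a bilinear form is at most twice its largest absolute value on two such nets.

We also use Ville's inequality: a nonnegative supermartingale ever exceeds $x$ times its initial value with probability at most $1/x$.

Below, "w.h.p." means with probability at least $1-Cm^{-10}$, simultaneously for all samples and layers. Condition (1) implies $n,L\le m$ and $m\ge C_WdL^3\Lambda^{14}$. The constants $c,C$ do not depend on $C_W$, which is chosen last.

### A.2 Initialization

**Lemma A.1.** *Let $s=\langle x_i,x_j\rangle$, where $i=j$ is allowed. W.h.p., $\|h_{i,l}\|\in[1/2,2]$, $\|z_{i,l}\|_\infty\le C\sqrt\Lambda$, and*
$$|\langle h_{i,l},h_{j,l}\rangle-\rho_l(s)|\le CL\sqrt{\Lambda/m},\qquad\Big|\frac{\operatorname{tr}(D_{i,l}D_{j,l})}m-\rho'(\rho_{l-1}(s))\Big|\le C(1+\kappa L)\sqrt{\Lambda/m}.$$

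*Proof.* Let $x,x'$ be unit vectors at angle $\theta$, and put $\mathcal A(\theta)=\arccos\rho(\cos\theta)$. For a standard Gaussian vector $g$, this is the angle in $L^2$ between $\phi(\langle g,x\rangle)$ and $\phi(\langle g,x'\rangle)$. The triangle inequality for angles, applied to the images of three coplanar vectors, gives
$$|\mathcal A(\theta)-\mathcal A(\theta')|\le\mathcal A(|\theta-\theta'|)\le|\theta-\theta'|.$$

Let $h,h'$ be the images of $x,x'$ under one random layer. The quantities $\|h\|$, $\|h'\|$ and $\|h\pm h'\|$ are $C/\sqrt m$-Lipschitz in the Gaussian matrix. Their mean squares are $1$, $1$ and $2\pm2\cos\mathcal A(\theta)$. By (F1), each is within $C\sqrt{\Lambda/m}$ of its root mean square, except with probability $m^{-20}$. The same then holds for the norms of the sum and difference of $h/\|h\|$ and $h'/\|h'\|$. These norms are twice the cosine and twice the sine of half the angle between $h$ and $h'$. Hence that angle is within $C\sqrt{\Lambda/m}$ of $\mathcal A(\theta)$. The argument applies to the input layer with $\phi$ and $\mathcal A$ replaced by the identity.

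Condition successively on the earlier layers and use homogeneity. Since $\mathcal A$ is 1-Lipschitz, the errors in norms and angles accumulate to at most $CL\sqrt{\Lambda/m}$.

Given the earlier layers, $\operatorname{tr}(D_{i,l}D_{j,l})/m$ is an average of $m$ bounded independent variables. Its mean is $1-\kappa\hat\theta/\pi$, where $\hat\theta$ is the angle between $h_{i,l-1}$ and $h_{j,l-1}$. Hoeffding's inequality gives the trace bound. The Gaussian tail bound gives the estimate of $\|z_{i,l}\|_\infty$. ∎

For a set $S$ of neurons, put $\nu_S=1+L\Lambda|S|/m$.

**Lemma A.2.** *W.h.p., all sets of neurons $S,T$ satisfy*
$$\|Q_{S,T}\|\le C\sqrt{\nu_S\nu_T/L},\qquad\|Q_{S,S}\|\le C\sqrt{\nu_S|S|\Lambda/m}.$$

*Proof.* Let $N_0=\lfloor c_0m/(L\Lambda)\rfloor\ge1$, where $c_0$ is a small absolute constant.

**Part 1: two fixed sparse vectors.** Fix $1\le k\le N_0$ and unit vectors $v,w\in\mathbb R^{mL}$, each with at most $k$ nonzero entries. Put $\psi_0=0$ and $\psi_l=D_l(Qv)_l+v_l$. Decompose
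$$\psi_l=\gamma_lh_l+\sigma_lo_l,$$
where $\sigma_l\ge0$ and $o_l$ is a unit vector orthogonal to $h_l$. Choose these measurably with respect to $\mathcal F_l=\sigma(A,G^{(0)}_1,\dots,G_l^{(0)})$, with $\gamma_0=\sigma_0=0$.

Let $g_l=G_l^{(0)}o_{l-1}$. Given $\mathcal F_{l-1}$, this vector is standard Gaussian and independent of $z_l$. By (8),
$$(Qv)_l=\frac{\gamma_{l-1}z_l+\sigma_{l-1}g_l}{\sqrt m},\qquad\psi_l=\gamma_{l-1}h_l+\frac{\sigma_{l-1}D_lg_l}{\sqrt m}+v_l.\tag{9}$$
Let $\iota_l$ be the indicator that $\|h_j\|\ge1/2$ and $\sigma_j^2\le2$ for all $j<l$. Define
$$X_l=\iota_l\Big[\sigma_{l-1}^2\Big(\frac{\|D_lg_l\|^2}m-1\Big)+\frac{2\sigma_{l-1}\langle v_l,D_lg_l\rangle}{\sqrt m}\Big],$$
$$Y_l=\iota_l\,1_{\{\|h_l\|\ge1/2\}}\frac{\sigma_{l-1}\langle h_l,D_lg_l\rangle}{\sqrt m\,\|h_l\|^2},\qquad Z_l=\iota_l\,\frac{\sigma_{l-1}\langle w_l,g_l\rangle}{\sqrt m}.$$

Given $\mathcal F_{l-1}$ with $\iota_l=1$, the coordinates of $D_lg_l$ are independent, centered and uniformly sub-Gaussian, with variance $1$. Given also $z_l$, the variable $Y_l$ is a centered Gaussian with variance at most $16/m$. Hence $X_l$ and $Y_l$ have conditional moment generating functions at most $e^{Ct^2/m}$ for $|t|\le cm$. Apply Ville's inequality to the exponential supermartingales with $t=\pm cm/L$. Except with probability $4e^{-cm/L}$, all partial sums of $(X_l)$ and of $(Y_l)$ lie in $[-1,1]$.

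Likewise, $\mathbb E\exp(t\sum_lZ_l)\le e^{t^2/m}$ for all $t$. If $c_0$ is small, then outside an event of probability $m^{-20k}$ the partial sums are bounded as above and $|\sum_lZ_l|\le C\sqrt{k\Lambda/m}$.

Suppose that these bounds and Lemma A.1 hold. By (9), $\sigma_l^2\le\sigma_{l-1}^2+X_l+\|v_l\|^2$ whenever $\iota_l=1$. Induction gives $\sigma_l^2\le2$ and $\iota_l=1$ for all $l$. Next,
$$\gamma_l-\gamma_{l-1}=Y_l+\langle h_l,v_l\rangle/\|h_l\|^2.$$
Since $\|h_l\|_\infty\le C\sqrt{\Lambda/m}$ and $\|v\|_1\le\sqrt k$, we get $|\gamma_l|\le1+C\sqrt{k\Lambda/m}\le C$. The first identity in (9) now yields
$$|\langle w,Qv\rangle|\le C\sqrt{\Lambda/m}\,\|w\|_1+\Big|\sum_lZ_l\Big|\le C\sqrt{k\Lambda/m}.$$

**Part 2: small sets.** There are at most $(mL)^{2k}81^k\le m^{6k}$ choices of two supports of size $k$ and two net points on them. By (F3) and a union bound over these choices, over $k$ and over the samples, w.h.p.
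$$\|Q_{S,T}\|\le C\sqrt{k\Lambda/m}\qquad\text{whenever }|S|,|T|\le k\le N_0.\tag{10}$$

**Part 3: arbitrary sets.** Split $S$ and $T$ into at most $C\nu_S$ and $C\nu_T$ pieces of size at most $N_0$. By (10), each resulting block has norm at most $C/\sqrt L$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, which gives the first claim. The second claim follows from (10) if $|S|\le N_0$. Otherwise it follows from the first, because then $\nu_S\le CL\Lambda|S|/m$. ∎

A layer has $\nu_l\le2L\Lambda$, and $\nu_\bullet\le2L^2\Lambda$. Therefore
$$\|Q_{l,k}\|\le C\sqrt L\,\Lambda,\quad\|Q_{l,\bullet}\|\le CL\Lambda,\quad\|Q_{l,S}\|\le C\sqrt{\nu_S\Lambda},\quad\|Q_{S,\bullet}\|\le C\sqrt{\nu_SL\Lambda}.\tag{11}$$
The same bounds hold with the two subscripts exchanged.

**Lemma A.3.** *W.h.p., parts (a) and (b) of Lemma 4.2 hold, and all unit vectors $a$ and all sets $S$ satisfy*
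$$\|\beta_l\|\le2,\qquad\|u_S\|^2\le C\Lambda^2(|S|+d)/m.$$

*Proof.* The matrix $\hat B$ is independent of $A$ and $G^{(0)}$. By (F2), w.h.p. $\|\hat Bh_{i,L}\|\le C\sqrt{d\Lambda}$. Hence $\|r(G^{(0)})\|\le C\sqrt{nd\Lambda}$, which is Lemma 4.2(a) for large $C_0$.

**The bound on $u_S$.** If $1\le|T|\le N_0$, then $u_T=M_T\hat B^Ta/\sqrt m$ for a matrix $M_T$ independent of $\hat B$, with
$$\|M_T\|\le1+\sqrt2\,\|Q_{L,T}\|\le C\sqrt\Lambda.$$
Apply (F2) with $t=C\sqrt{|T|\Lambda}$ and take a union bound over $T$. This gives $\|u_T\|^2\le C\Lambda(|T|\Lambda+d)/m$ for all such $T$ and all $a$. Sum over the at most $C\nu_S$ pieces of $S$, and use $d\nu_S\le d+|S|$.

**The kernel.** Fix samples $i,j$ and vectors $a,\tilde a$ in a $1/4$-net of the unit sphere of $\mathbb R^d$. Let $u_l,\beta_l$ correspond to $(i,a)$, and $\tilde u_l,\tilde\beta_l$ to $(j,\tilde a)$. Each estimate below fails with probability at most $m^{-20d}$, which permits a union bound over all choices. Put
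$$\varepsilon_1=\Lambda^{3/2}\sqrt{dL(1+\kappa L)/m}.$$
Condition (1) gives
$$L\varepsilon_1\le C_W^{-1/2}\mu/(n\Lambda^5).\tag{12}$$

Let $\Pi_l$ be the orthogonal projection onto the span of $h_{i,l}$ and $h_{j,l}$. For $l<L$, apply (F2) to $\Pi_lQ_{L,l}^TD_L$, which has rank at most $2$. With (11), this gives $\|\Pi_lu_l\|\le C\varepsilon_1$, and likewise $\|\Pi_l\tilde u_l\|\le C\varepsilon_1$.

Without changing the joint law of the weights, we may generate them successively as
$$G^{(0)}_{l+1}=H_{l+1}\Pi_l+\tilde H_{l+1}(I-\Pi_l),$$
where all $H_l,\tilde H_l$ are independent standard Gaussian matrices. The two forward passes do not involve any $\tilde H_l$. Also, $\beta_{l+1}$ and $\tilde\beta_{l+1}$ do not involve $\tilde H_{l+1}$. Let
$$g=\tilde H_{l+1}^T\beta_{l+1}/\sqrt m,\qquad\tilde g=\tilde H_{l+1}^T\tilde\beta_{l+1}/\sqrt m.$$
Then $u_l-g=\Pi_l(u_l-g)$, and similarly for $\tilde u_l-\tilde g$.

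Condition on $A$, $\hat B$ and all these matrices except $\tilde H_{l+1}$, and suppose that $\|\beta_{l+1}\|,\|\tilde\beta_{l+1}\|\le2$. The coordinate pairs of $(g,\tilde g)$ are then independent centered Gaussian pairs with cross-covariance $\langle\beta_{l+1},\tilde\beta_{l+1}\rangle/m$. By (F1), $g$ and $\tilde g$ have norms at most $C$, and their projections by $\Pi_l$ have norms at most $C\varepsilon_1$. Bernstein's inequality for $\langle D_{i,l}g,D_{j,l}\tilde g\rangle$ therefore gives
$$\Big|\langle\beta_l,\tilde\beta_l\rangle-\frac{\operatorname{tr}(D_{i,l}D_{j,l})}m\langle\beta_{l+1},\tilde\beta_{l+1}\rangle\Big|\le C\varepsilon_1.$$
For $l=L$ the same bound follows directly from Bernstein's inequality, with $\beta_{L+1}=a$ and $\tilde\beta_{L+1}=\tilde a$.

By Lemma A.1, we may replace the normalized trace by $\rho'(\rho_{l-1}(s))$, where $s=\langle x_i,x_j\rangle$. Since $|\rho'|\le1$, downward induction gives
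$$\Big|\langle\beta_l,\tilde\beta_l\rangle-\langle a,\tilde a\rangle\prod_{k=l}^L\rho'(\rho_{k-1}(s))\Big|\le C(L-l+1)\varepsilon_1.$$
The cases $i=j$, $a=\tilde a$, together with (12), maintain the norm bounds used in the induction. By (F3), the estimate extends to all unit $a,\tilde a$ with a doubled constant. In particular, $\|\beta_l\|\le2$.

Finally, at initialization,
$$a^TJ_iJ_j^T\tilde a=\sum_l\langle\beta_l,\tilde\beta_l\rangle\langle h_{i,l-1},h_{j,l-1}\rangle.$$
So each $d\times d$ block of $J_0J_0^T-K\otimes I_d$ has norm at most $CL^2\varepsilon_1$. The whole matrix has norm at most $CnL^2\varepsilon_1$, which is at most $\zeta\lambda$ by (12). ∎

### A.3 Perturbation and Conclusion of the Proof of Lemma 4.2

It remains to prove Lemma 4.2(c).

**Parameters.** Let $c_1$ be a small absolute constant, chosen after the constants $C$ below and before $C_W$. Put
$$\chi=\zeta\sqrt{\frac\lambda{nL}},\qquad X=\frac{\kappa L}{\chi^2},\qquad\tau=\frac{c_1}{\Lambda^3\max\{X,L\sqrt X\}},$$
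$$N=\lceil8mL\tau\rceil,\qquad\nu=1+\frac{L\Lambda N}m,\qquad\omega=\frac{L\Lambda R}{\sqrt m}.$$
We claim that
$$m\tau\ge\frac{d\Lambda}{c_1},\qquad\omega\le c_1\chi,\qquad\frac{\kappa\nu N\Lambda^3}m\le90c_1\chi^2,\qquad\nu\Lambda R^2\le c_1m\tau^3.\tag{13}$$

Up to absolute constants, $\chi^{-2}$ equals $n\Lambda/\mu$, $X$ equals $\kappa Ln\Lambda/\mu$, and $R^2$ equals $nd\Lambda/(L\mu)$. The first inequality follows from (1) and $\max\{X,L\sqrt X\}\le X+L^2$. The second follows from (1) and $\omega^2/\chi^2\le C\Lambda^4dn^2L/(m\mu^2)$.

The first inequality gives $d\le N\le9mL\tau$ and $\nu\le1+9L^2\Lambda\tau$. The third then follows from the definition of $\tau$. For the fourth, treat $X\ge L^2$ and $X<L^2$ separately to obtain
$$\frac{\nu\Lambda R^2}{\tau^3}\le\frac C{c_1^3}\Lambda^{10}R^2(X^3+L^4X)\le\frac C{c_1^3}\Lambda^{14}d\Big(\frac{\kappa^3n^4L^2}{\mu^4}+\frac{\kappa n^2L^4}{\mu^2}\Big),$$
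and apply (1).

The third inequality in (13) implies $\kappa\nu(\nu-1)\le L$. Using it again with Lemma A.2, we get
$$\kappa\nu^2\le8L,\qquad\sqrt{2\kappa}\,\|Q_{S,S}\|\le\tfrac12\quad\text{whenever }|S|\le N.\tag{14}$$

Given $h_{l-1}$ with norm at least $1/2$, the coordinates of $z_l$ lie in $[-\tau,\tau]$ independently, each with probability at most $2\tau$. By Chernoff's inequality and (13), w.h.p. each sample has at most $4mL\tau$ preactivations in $[-\tau,\tau]$. We work on this event and those of §A.2. Their intersection has probability at least $1-1/m$, and the rest of the proof is deterministic.

Fix a sample and $G=G^{(0)}+\Delta\in\mathcal B(R)$. Primes on $z,h,D,u,\beta$ denote their values at $G$. We say that a neuron *flips* if its entries in $D$ and $D'$ differ. At such a neuron, both $|z|$ and $|z'|$ are at most $|z'-z|$.

**The forward pass.** Put $\xi_l=\Delta_lh'_{l-1}$ and $q=(D'-D)z'$. Then
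$$\sqrt m\,(h'_l-h_l)=D_l(z_l'-z_l)+q_l,\qquad z_l'-z_l=G_l^{(0)}(h'_{l-1}-h_{l-1})+\xi_l.$$
Since $h_0'=h_0$, (8) gives
$$z'-z=\xi+QD\xi+Qq.\tag{15}$$
Assume for now that $\|\xi\|\le3R$. List the flipped neurons in increasing order of layer. Let $S$ consist of the first $N$ of them, or of all of them if there are fewer.

Every flip in a layer below a neuron of $S$ belongs to $S$. Since $Q$ is strictly block lower triangular, $(Qq)_S=Q_{S,S}q_S$. Also, $\|q_S\|\le\sqrt{2\kappa}\,\|(z'-z)_S\|$. Restrict (15) to $S$, absorb the last term using (14), and apply (11). This gives
$$\|(z'-z)_S\|\le C\sqrt{\nu L\Lambda}\,R.\tag{16}$$

If $|S|=N$, then at least $4mL\tau$ neurons of $S$ have $|z'-z|\ge|z|>\tau$. By (16) and (13), we would have $4mL\tau^3\le Cc_1mL\tau^3$, which is false for small $c_1$. Hence $S$ contains all the flips. In particular, $q$ is supported on $S$ and $\|q\|\le C\sqrt{\kappa\nu L\Lambda}\,R$.

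Now restrict (15) to layer $l$ and use (11) and (14):
$$\|h_l'-h_l\|\le\frac C{\sqrt m}\big(L\Lambda R+\sqrt{\nu\Lambda}\,\|q\|\big)\le C\omega\le1.\tag{17}$$

We remove the assumption on $\xi$ by induction. We have $\|h'_0\|\le2$. Suppose that $\|h'_k\|\le3$ for all $k<l$. Setting $\Delta_k=0$ for $k>l$ leaves $h'_0,\dots,h'_l$ unchanged and ensures $\|\xi\|\le3R$. Then (17) gives $\|h'_l\|\le3$. Thus the original perturbation satisfies $\|\xi\|\le3R$, and all the conclusions above apply to it.

**The backward pass.** Fix a unit vector $a$, and let $\bar\beta=\max_l\|\beta'_l\|$. Put $e=(D'-D)u'$, $f_{l-1}=\Delta_l^T\beta_l'/\sqrt m$ for $2\le l\le L$, and $f_L=0$. Then $e$ is supported on $S$, and $\|f\|\le\bar\beta R/\sqrt m$. We have $u'_L=u_L$ and
$$u'_{l-1}-u_{l-1}=V_l^T\big(D_l(u_l'-u_l)+e_l\big)+f_{l-1}.$$
By (8),
$$u'-u=f+Q^TDf+Q^Te.\tag{18}$$
Moreover, $\|e\|\le\sqrt{2\kappa}\,(\|u_S\|+\|(u'-u)_S\|)$. Restrict (18) to $S$ and use (14) and (11) as before:
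$$\|e\|\le C\sqrt\kappa\,\big(\|u_S\|+\sqrt{\nu L\Lambda}\,\|f\|\big).$$
Since $\beta'_l-\beta_l=D_l(u'_l-u_l)+e_l$, restricting (18) to layer $l$ gives
$$\|\beta_l'-\beta_l\|\le C\big(L\Lambda\|f\|+\sqrt{\nu\Lambda}\,\|e\|\big)\le C\bar\beta\omega+C\sqrt{\kappa\nu N\Lambda^3/m}\le C\sqrt{c_1}\,\chi\,(1+\bar\beta).$$
The second inequality uses (14) and Lemma A.3, and the third uses (13). As $\|\beta_l\|\le2$, a small $c_1$ forces $\bar\beta\le3$.

Combining this with (17), we obtain
$$\|(J_i(G)-J_i(G^{(0)}))^Ta\|^2=\sum_{l=1}^L\|\beta_l'h_{l-1}'^T-\beta_lh_{l-1}^T\|_F^2\le Cc_1L\chi^2\le\zeta^2\lambda/n .$$
This proves Lemma 4.2. ∎

### A.4 Kernel Bounds and Proof of Lemma 4.1

We have $\rho'(s)=1-\kappa/2+(\kappa/\pi)\arcsin s$ and $\rho(0)=\kappa/\pi$. Hence $\rho$ and $\rho'$ have nonnegative Taylor coefficients summing to $1$, so they are probability generating functions (PGFs). Products, compositions and averages of PGFs are again PGFs.

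Let $\Gamma=(\langle x_i,x_j\rangle)_{ij}$, and write $F[\Gamma]$ for the entrywise application of a function $F$. If $F$ is a PGF, the Schur product theorem shows that $F[\Gamma]$ is positive semidefinite with unit diagonal. We also use
$$\tfrac12\min\{1,k\epsilon\}\le1-(1-\epsilon)^k\le\min\{1,k\epsilon\}\qquad(k=0,1,2,\dots,\ \ 0<\epsilon<1).\tag{19}$$

**Proof of (a).** Let
$$\Phi(s)=\prod_{k=\lceil L/2\rceil}^L\rho'(\rho_{k-1}(s)),$$
and let $Y$ be a random variable with PGF $\Phi$. Each of the first $\lceil L/2\rceil$ summands in (2) is $\Phi$ times a PGF. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not decrease the smallest eigenvalue. Therefore
$$\lambda_{\min}(K)\ge\tfrac L2\,\lambda_{\min}(\Phi[\Gamma]).\tag{20}$$

We first estimate $\Phi$ near $1$. Let $0<\epsilon<1$ satisfy $\kappa L\sqrt\epsilon\le1$, and write $\rho_k(1-\epsilon)=\cos\theta_k=1-\epsilon_k$. Then $\theta_k\in[0,\pi/2]$ and $\sqrt{\epsilon_k}\le\theta_k\le\frac\pi2\sqrt{\epsilon_k}$. Since $0\le\sin\theta-\theta\cos\theta\le\theta^3/3$,
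$$\epsilon_k\ge\epsilon_{k+1}\ge\epsilon_k\big(1-0.42\,\kappa\sqrt{\epsilon_k}\big).$$
The inequality $(1-x)^{-1/2}\le1+2x$ on $[0,0.84]$ gives $\epsilon_{k+1}^{-1/2}\le\epsilon_k^{-1/2}+\kappa$. Hence $\sqrt\epsilon/2\le\theta_k\le\pi\sqrt\epsilon/2$ for all $k\le L$. The product $\Phi(1-\epsilon)$ has between $L/2$ and $L$ factors of the form $1-\kappa\theta_k/\pi\in[0,1]$. It follows that
$$\frac{\kappa L\sqrt\epsilon}{26}\le1-\Phi(1-\epsilon)\le\frac{\kappa L\sqrt\epsilon}2.\tag{21}$$

Next, we turn this into a tail bound for $Y$. Let $\varsigma=1/52$. Applying (19) and (21) at $\varsigma^2\epsilon$ and at $\epsilon$ gives
$$\frac{\varsigma\kappa L\sqrt\epsilon}{26}\le\mathbb E\min\{1,\varsigma^2\epsilon Y\}\le\mathbb P(Y>1/\epsilon)+\varsigma^2\,\mathbb E\min\{1,\epsilon Y\}\le\mathbb P(Y>1/\epsilon)+\varsigma^2\kappa L\sqrt\epsilon.$$
Thus $\mathbb P(Y>1/\epsilon)\ge\varsigma^2\kappa L\sqrt\epsilon$.

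Choose $\epsilon=\min\{\delta^2/(2\ln(2n)),\,(\kappa L)^{-2}\}$, so that $\kappa L\sqrt\epsilon\ge\mu/2$. Assumption 2.1 gives $|\Gamma_{ij}|\le1-\delta^2/2$ for $i\ne j$. For $k>1/\epsilon$, the off-diagonal entries of the Hadamard power $\Gamma^{\circ k}$ are therefore at most $1/(2n)$ in absolute value. By Gershgorin's theorem, $\Gamma^{\circ k}\succeq I/2$. Hence
$$\Phi[\Gamma]=\mathbb E\,\Gamma^{\circ Y}\succeq\tfrac14\varsigma^2\mu I,$$
and (20) proves (a).

**Proof of (b).** Let $q=\lceil16\ln n\rceil$. Two independent uniform points of $\{\pm q^{-1/2}\}^q$ have inner product above $1/2$ with probability at most $e^{-q/8}\le n^{-2}$. So there are unit vectors $v_1,\dots,v_n\in\mathbb R^q$ at mutual distance at least $1$. Set
$$x_i=\big(\sqrt{1-\delta^2},\ \delta v_i\big),$$
padded with zeros. Since $\delta\le1/2$, these inputs satisfy Assumption 2.1.

Now let $Y$ have PGF $\Psi$, and given $Y$ let $M\sim\operatorname{Bin}(Y,\delta^2)$. The binomial theorem gives $K_{ij}=L\,\mathbb E\langle v_i,v_j\rangle^M$. Take $k=\lfloor c\ln n\rfloor$. For small $c$ and large $n$, we have $k\ge1$ and $\binom{q+k}k\le n/2$.

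The part of $K$ contributed by $\{M\le k\}$ has rank at most $\binom{q+k}k$, the number of monomials of degree at most $k$. Its null space thus has dimension at least $n/2$. The remaining part is positive semidefinite with trace $nL\,\mathbb P(M>k)$. Restricting $K$ to this null space gives
$$\lambda_{\min}(K)\le2L\,\mathbb P(M>k).$$

Put $Y'=\max\{Y-1,0\}$ and $\epsilon=\delta^2/k\le1/4$. Discard one binomial trial, and apply Markov's inequality conditionally on $Y$. With (19), this gives
$$\mathbb P(M>k)\le\mathbb E\min\{1,\epsilon Y'\}\le2\,\mathbb E\big[1-(1-\epsilon)^{Y'}\big]=2\Big[1-\frac{\Psi(1-\epsilon)}{1-\epsilon}+\frac{\epsilon\,\Psi(0)}{1-\epsilon}\Big].$$

Since $\rho_l(1-\epsilon)\ge1-\epsilon$, every factor $\rho'$ in $\Psi(1-\epsilon)$ lies in $[1-\kappa\sqrt\epsilon/2,\,1]$. Hence $\Psi(1-\epsilon)\ge(1-\epsilon)(1-\kappa L\sqrt\epsilon/2)$. Also, $\rho(s)\le s+\kappa/\pi$ on $[0,1]$, so $\Psi(0)\le\kappa L/\pi$. The bracket is therefore at most $\kappa L\sqrt\epsilon$, and
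$$\lambda_{\min}(K)\le4\kappa L^2\delta/\sqrt k.$$
Together with $\lambda_{\min}(K)\le K_{11}=L$, this proves (b). ∎

### A.5 Proof of Theorem 3.2

Condition on an initialization satisfying Lemma 4.2. Now $\hat\eta\le1/(10bL)$, and we put $\vartheta=\hat\eta\lambda b/n\le1$. Let $\mathcal Z$ be the set of zeros of $r$ in $\mathcal B(R)$. By the last remark of §4.1, this compact set is nonempty, and
$$\operatorname{dist}(G^{(0)},\mathcal Z)\le\frac{4\|r(G^{(0)})\|}{\sqrt\lambda}\le\frac{2R}{25},\qquad\operatorname{dist}(G,\mathcal Z)\le\frac{15\|r(G)\|}{\sqrt\lambda}\quad\text{on }\mathcal B(R/2).\tag{22}$$
For the second bound, either (7) holds, or $\|r(G)\|/\sqrt\lambda>R/10$ while the distance is at most $3R/2$.

**One step.** Let $G\in\mathcal B(R)$, $G^*\in\mathcal Z$ and $\Delta=G-G^*$. For a batch $I$, let $r_I$ and $J_I$ stack the corresponding blocks at $G$. By (3) and Lemma 4.2(c),
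$$\|J_I\Delta-r_I\|\le2\zeta\sqrt{\lambda b/n}\,\|\Delta\|.$$
Using $\|J_I\|^2\le4bL$ and $4xy\le x^2/2+8y^2$, we get
$$\begin{aligned}\|\Delta-\hat\eta J_I^Tr_I\|^2&\le\|\Delta\|^2-2\hat\eta\|r_I\|^2+4\hat\eta\zeta\sqrt{\lambda b/n}\,\|r_I\|\|\Delta\|+4bL\hat\eta^2\|r_I\|^2\\&\le(1+8\zeta^2\vartheta)\|\Delta\|^2-\hat\eta\|r_I\|^2.\end{aligned}\tag{23}$$

**Decay of the distance.** Let $\mathsf d_t=\operatorname{dist}(G^{(t)},\mathcal Z)$, and let $T$ be the first time at which $G^{(t)}\notin\mathcal B(R/2)$. For $t<T$, apply (23) with a nearest point $G^*$ and average over the batch. Since $\mathbb E\|r_I\|^2=(b/n)\|r\|^2$ and $\zeta\le1/100$, (22) gives
$$\mathbb E\big[\mathsf d_{t+1}^2\mid I_0,\dots,I_{t-1}\big]\le\big(1+8\zeta^2\vartheta-\vartheta/225\big)\mathsf d_t^2\le e^{-\vartheta/300}\mathsf d_t^2.$$
Apply Ville's inequality to $e^{\vartheta t/300}\mathsf d_t^2$, stopped at $T$. With probability at least $1-1/m$,
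$$\mathsf d_t^2\le m\,e^{-\vartheta t/300}\,\mathsf d_0^2\qquad\text{for all }t\le T.\tag{24}$$

**The iterates stay in the ball.** Assume (24), and split time into blocks of length $E=\lceil900\Lambda/\vartheta\rceil$. Then $\mathsf d_{kE}\le m^{-k}\mathsf d_0$ whenever $kE\le T$.

Within the $k$th block, apply (23) with a fixed point $G^*$ nearest to $G^{(kE)}$. Since $8\zeta^2\vartheta E<1$, the distance to $G^*$ at most doubles during the block, up to time $T$. The iterates therefore stay within $3\mathsf d_{kE}$ of $G^{(kE)}$. For all $t\le T$,
$$\|G^{(t)}-G^{(0)}\|\le3\mathsf d_0\sum_{k\ge0}m^{-k}\le6\mathsf d_0<R/2,$$
so $T=\infty$.

Finally, (3), (4), (22) and (24) give
$$\|r(G^{(t)})\|^2\le4nL\,\mathsf d_t^2\le\frac{64nL}\lambda\,m\,e^{-\vartheta t/300}\|r(G^{(0)})\|^2.$$
Condition (1) implies $64nL/\lambda\le m$, which proves the theorem. ∎

### A.6 Proofs of Theorem 3.3 and Corollary 3.4

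**Proof of Theorem 3.3.** Condition (1) holds for all large $m$. On the event of Lemma 4.2, GD stays in $\mathcal B(R)$. By (3), (4) and Lemma 4.2(b), the residuals $r^{(t)}=r(G^{(t)})$ satisfy
$$r^{(t+1)}=(I-\hat\eta\,K\otimes I_d)\,r^{(t)}+\hat\eta E_tr^{(t)},\qquad\|E_t\|\le\varepsilon:=\zeta\big(\lambda+4\sqrt{nL\lambda}\big).$$
The bound is uniform in $t$, and $\varepsilon\to0$ as $m\to\infty$. Let $\lambda_1=\lambda_{\min}(K)$. Since $\hat\eta\|K\|\le\hat\eta nL<1$,
$$\|r^{(t+1)}\|\le(1-\hat\eta\lambda_1+\hat\eta\varepsilon)\|r^{(t)}\|.$$
This gives the required upper bound on the limit superior.

If $K=\lambda_1I$, the lower bound follows in the same way. Otherwise, let $\lambda_2>\lambda_1$ be the next distinct eigenvalue, and let $P$ project onto the lowest eigenspace of $K\otimes I_d$. Put
$$\mathsf a_t=\|Pr^{(t)}\|,\qquad\mathsf b_t=\|(I-P)r^{(t)}\|,\qquad M=\varepsilon^{-1/2}.$$
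If $\mathsf b_t\le M\mathsf a_t$, then
$$\mathsf a_{t+1}\ge\big[1-\hat\eta\lambda_1-\hat\eta\varepsilon(1+M)\big]\mathsf a_t,\qquad\mathsf b_{t+1}\le\big[(1-\hat\eta\lambda_2)M+\hat\eta\varepsilon(1+M)\big]\mathsf a_t.$$
For large $m$ we have $\varepsilon(1+M)^2\le M(\lambda_2-\lambda_1)$, so $\mathsf b_{t+1}\le M\mathsf a_{t+1}$. Consequently, if $\mathsf a_0>0$ and $\mathsf b_0\le M\mathsf a_0$, then
$$\liminf_t\|r^{(t)}\|^{1/t}\ge1-\hat\eta\lambda_1-\hat\eta\varepsilon(1+M),$$
and the last term tends to $0$ with $\varepsilon$.

It remains to check the initial condition. Given the hidden layers, $r^{(0)}$ is Gaussian with a fixed mean. By Lemma A.1, its covariance converges in probability to $\rho_L[\Gamma]\otimes I_d$. This matrix is positive definite, because $\rho_L$ has infinitely many positive Taylor coefficients and $\Gamma^{\circ k}\succeq I/2$ for large $k$. Thus $r^{(0)}$ converges in distribution to a nondegenerate Gaussian vector. Since $M\to\infty$, the initial condition holds with probability tending to $1$. This proves (a).

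Part (b) follows from Lemma 4.1(b) and $(1-\hat\eta\lambda_1)^2\ge1-\eta m\lambda_1/d$. ∎

**Proof of Corollary 3.4.** Consider two inputs at angle $\theta\to0$, with $L$ fixed. Since $\rho(\cos\theta)=\cos\theta+O(\theta^3)$, we have $\arccos\rho_k(\cos\theta)=\theta+O(\theta^2)$ for $k\le L$. By (2),
$$\lambda_{\min}(K)=L-L\Psi(\cos\theta)=\frac{\kappa L(L+1)}{2\pi}\,\theta+O(\theta^2).$$
Now $\kappa=2-(1+\alpha)^2/(1+\alpha^2)$ equals $2$ only at $\alpha=-1$, which gives (a). Part (b) follows by substituting $\kappa=\sqrt{\ln n}/(L\delta)$ and $\mu=1$ in (1). ∎
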